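\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vertk}{\stackrel{{\cal D}}{\longrightarrow}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}

\title{An elementary proof of the 4/7-limit law for the largest interpoint distance in an oblate rotational ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ independent uniform random points in a solid ellipsoid with semi-axes $1,1,a$, where $0<a<1$, and write $M_n$ for their largest interpoint distance. Henze showed that $n^{4/7}(2-M_n)$ has a Weibull limit. We give a short, self-contained proof that needs no local coordinates, no localization and no Chen--Stein theorem. Viewing the ellipsoid as a compressed ball reduces the geometry to the volume of a spherical cap and a one-dimensional integral. A telescoping sum then leads from one pair of points to all pairs. The limiting survival function is $\exp\{-12t^{7/2}/(35\sqrt{1-a^2})\}$. The same argument recovers, with a closed-form constant, the theorem of Henze and Jammalamadaka on uniform samples from higher-dimensional ellipsoids with a repeated largest semi-axis.
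\end{abstract}

\section{Introduction and statement of the main result}

For independent random points $X_1,\ldots,X_n$ in $\RR^d$ with a common distribution, write
\[
M_n=\max_{1\le i<j\le n}\|X_i-X_j\|
\]
for the Euclidean diameter of the sample. When the support is compact, $M_n$ increases almost surely to the diameter of the support, and the question is how the remaining gap is distributed for large $n$.

For unbounded supports, limit laws for $M_n$ are due to Matthews and Rukhin \cite{mr93}, Henze and Klein \cite{hekl96}, and Jammalamadaka and Janson \cite{jj15}, among others. In the bounded case, Appel, Najim and Russo \cite{anr} dealt with planar regions, Mayer and Molchanov \cite{mm07} with the ball, and Schrempp \cite{sc16} with ellipsoids that have a single major axis. Henze \cite{he26} recently settled the case of the uniform distribution on
\begin{equation}\label{ellipsoid}
E=\left\{(x_1,x_2,x_3)\in\RR^3:\ x_1^2+x_2^2+\frac{x_3^2}{a^2}\le1\right\},\qquad 0<a<1,
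\end{equation}
where any two opposite points of the equator realize the diameter $2$. Henze and Jammalamadaka \cite{hj26} then extended the result to higher dimensions.

The purpose of this note is to simplify the proof of \cite[Theorem~1.1]{he26}. We state that theorem in full and add the value of its constant.

\begin{theorem}\label{thm-main}
Let $0<a<1$, and let $X_1,X_2,\ldots$ be independent and uniform on the ellipsoid \eqref{ellipsoid}. Then $n^{4/7}(2-M_n)$ converges in distribution to a random variable $Z$ with
\[
\PP(Z>t)=\exp\{-\Lambda_at^{7/2}\},\quad t\ge0,\qquad\text{where}\quad
\Lambda_a=\frac{12}{35\sqrt{1-a^2}}.
\]
Equivalently, $\Lambda_a=\frac{9}{64\pi}I_a$, where $I_a$ is the Lebesgue measure of the set of all $(s,s',y,y',\tau)\in\RR^5$ satisfying $y^2\le s$, $(y')^2\le s'$ and
\[
G(s,s',y,y',\tau):=\frac{s+s'}{2}+\frac{\tau^2}{4}-\frac{a^2}{4}(y-y')^2\le1.
\]
\end{theorem}

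The proofs in \cite{he26} and \cite{hj26}, the only ones we know of, have the same plan. They expand the distance in coordinates around the equator, show that nearly diametral pairs stay in the region where the expansion is valid, pass to the limit in a rescaled multiple integral, estimate the probability of two overlapping pairs, and apply the Chen--Stein bound of Arratia, Goldstein and Gordon \cite{agg}. Here we use instead that $E$ is the image of the unit ball under a linear contraction. Linearity makes $\|X_1-X_2\|$ a product of two independent variables with explicit laws, so that its tail is given exactly by a single integral. The contraction property confines the far partners of any given point to one cap of the ball, which controls the dependence between pairs. The remaining probabilistic step is proved directly in a few lines.

The ingredients have precedents. The law of the distance between two uniform points in a ball is classical; see Hammersley \cite{ha50}. Kellerer \cite{ke84} obtained distance distributions in spheroids by transformation from the ball; see also Parry and Fischbach \cite{pf00}. Mayer and Molchanov \cite{mm07} pointed out that, in the ball, $M_n$ behaves like the maximum of $\binom n2$ independent distances. The reduction of such problems to a one-pair and a two-pair estimate goes back to Silverman and Brown \cite{sb78}; see also Lao and Mayer \cite{lm08}. Lemma~\ref{lem-product} is an instance of a known elementary way to estimate the probability that none of several weakly dependent events occurs; general bounds of this kind are given by Isaev, Rodionov, Zhang and Zhukovskii \cite[Section~3]{irzz}. Our contribution is to combine these ideas so that no local analysis of $E$ is needed. No result of these papers is assumed in the proof.

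Section~\ref{sec-proof} contains the proof of Theorem~\ref{thm-main}. In Section~\ref{sec-remarks} we apply the same argument to the cases $a=0$ and $a=1$ and to higher dimensions.

\section{Proof of the main result}\label{sec-proof}

Throughout this section we write
\[
b=\sqrt{1-a^2},\qquad W_{ij}=2-\|X_i-X_j\|,\qquad p(\varepsilon)=\PP(W_{12}\le\varepsilon).
\]

\subsection{Reduction to the unit ball}

Let $B$ be the closed unit ball in $\RR^3$ and $T=\operatorname{diag}(1,1,a)$. Since $E=TB$, we may take $X_i=TU_i$, where $U_1,U_2,\ldots$ are independent and uniform on $B$. For a unit vector $e$ and $0\le h\le1$, the cap $\{u\in B:\langle u,e\rangle\ge1-h\}$ with pole $e$ and height $h$ occupies the fraction
\begin{equation}\label{cap}
c(h)=\frac34\int_{1-h}^1(1-x^2)\dd x=\frac{h^2(3-h)}{4}
\end{equation}
of the volume of $B$.

\subsection{The two-point tail}

\begin{lemma}[Two-point tail]\label{lem-tail}
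As $\varepsilon\downarrow0$, we have $\displaystyle p(\varepsilon)\sim\frac{24}{35\,b}\,\varepsilon^{7/2}$.
\end{lemma}

\begin{proof}
The density of $U_1-U_2$ at $z$ is $\operatorname{Vol}(B\cap(B+z))/\operatorname{Vol}(B)^2$. For $\|z\|=r\le2$, the lens $B\cap(B+z)$ consists of two caps of height $1-r/2$. Thus $U_1-U_2$ is spherically symmetric, and its length $R$ has the density
\begin{equation}\label{density}
f(r)=4\pi r^2\cdot\frac{2c(1-r/2)}{4\pi/3}=\frac{3}{16}\,r^2(2-r)^2(4+r),\qquad 0\le r\le2.
\end{equation}
The direction $(U_1-U_2)/R$ is independent of $R$ and uniform on the unit sphere, so its third coordinate $V$ is uniform on $[-1,1]$ (Archimedes). Applying $T$ gives
\[
\|X_1-X_2\|^2=R^2(1-b^2V^2).
\]
Let $0<\varepsilon<2-2a$ and $\rho=2-\varepsilon$. Then $W_{12}\le\varepsilon$ if and only if
\[
R\ge\rho\qquad\text{and}\qquad |V|\le b^{-1}\sqrt{1-\rho^2/R^2}.
\]
The bound on $|V|$ is less than $1$, because $\rho/R>a$. Conditioning on $R$ therefore yields the exact formula
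\[
p(\varepsilon)=\frac{3}{16\,b}\int_\rho^2\Bigl[r(4+r)\sqrt{r+\rho}\,\Bigr]\,(2-r)^2\sqrt{r-\rho}\dd r.
\]
As $\varepsilon\downarrow0$, the bracket tends to $24$ uniformly in $r\in[\rho,2]$. The lemma follows, since
\[
\int_\rho^2(2-r)^2\sqrt{r-\rho}\dd r=\varepsilon^{7/2}\int_0^1(1-x)^2\sqrt x\dd x=\frac{16}{105}\,\varepsilon^{7/2}.\qedhere
\]
\end{proof}

\subsection{Overlap estimate}

The next bound uses nothing about $T$ except that it does not increase distances.

\begin{lemma}[Overlap estimate]\label{lem-overlap}
For $0<\varepsilon<1/2$,
\[
p(\varepsilon)\le c(2\varepsilon)\qquad\text{and}\qquad
\PP(W_{12}\le\varepsilon,\ W_{13}\le\varepsilon)\le c(2\varepsilon)\,p(\varepsilon).
\]
\end{lemma}

\begin{proof}
If $W_{13}\le\varepsilon$, then
\[
4-4\varepsilon\le\|X_1-X_3\|^2\le\|U_1-U_3\|^2\le2-2\langle U_1,U_3\rangle,
\]
so $\langle U_3,-U_1\rangle\ge1-2\varepsilon>0$. As $\|U_1\|\le1$, this places $U_3$ in the cap with pole $-U_1/\|U_1\|$ and height $2\varepsilon$. Hence $\PP(W_{13}\le\varepsilon\mid U_1,U_2)\le c(2\varepsilon)$ almost surely. Integrating over the whole sample space gives the first inequality, and integrating over $\{W_{12}\le\varepsilon\}$ gives the second.
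\end{proof}

\subsection{Product approximation}

We now compare $M_n$ with the maximum of $\binom n2$ independent copies of $\|X_1-X_2\|$ by adding the pairs one at a time.

\begin{lemma}[Product approximation]\label{lem-product}
Let $n\ge2$, $m=\binom n2$, $0<\varepsilon<1/2$ and $p=p(\varepsilon)$. Then
\[
\bigl|\PP(2-M_n>\varepsilon)-(1-p)^m\bigr|\le 2n\,c(2\varepsilon)\,mp.
\]
\end{lemma}

\begin{proof}
List the events $\{W_{ij}\le\varepsilon\}$, $1\le i<j\le n$, as $C_1,\ldots,C_m$. Let $F_\ell$ be the event that none of $C_1,\ldots,C_\ell$ occurs. Thus $\PP(F_0)=1$ and $F_m=\{2-M_n>\varepsilon\}$.

Fix $\ell\in\{1,\ldots,m\}$. Among $C_1,\ldots,C_{\ell-1}$, consider the events whose index pairs are disjoint from that of $C_\ell$, and let $H$ be the event that none of these occurs. Then $H\supset F_{\ell-1}$, and $\PP(C_\ell\cap H)=p\,\PP(H)$ by independence. With $D=H\setminus F_{\ell-1}$, it follows that
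\[
\PP(F_\ell)-(1-p)\PP(F_{\ell-1})
=p\,\PP(F_{\ell-1})-\PP(C_\ell\cap F_{\ell-1})
=\PP(C_\ell\cap D)-p\,\PP(D).
\]
The event $D$ is covered by the $2(n-2)$ events of the list that share exactly one index with $C_\ell$. By the union bound and Lemma~\ref{lem-overlap}, both $\PP(C_\ell\cap D)$ and $p\,\PP(D)$ lie between $0$ and $2n\,c(2\varepsilon)\,p$. Hence
\[
\bigl|\PP(F_\ell)-(1-p)\PP(F_{\ell-1})\bigr|\le2n\,c(2\varepsilon)\,p.
\]
It remains to insert this bound into the telescoping sum
\[
\PP(F_m)-(1-p)^m=\sum_{\ell=1}^m(1-p)^{m-\ell}\bigl(\PP(F_\ell)-(1-p)\PP(F_{\ell-1})\bigr).\qedhere
\]
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm-main}}

Since $M_n\le2$, it suffices to consider $t>0$. Take $\varepsilon=tn^{-4/7}$ in Lemma~\ref{lem-product}. By Lemma~\ref{lem-tail} and \eqref{cap},
\[
mp\to\frac{12}{35\,b}\,t^{7/2}=\Lambda_at^{7/2},\qquad
n\,c(2\varepsilon)\le3n\varepsilon^2=3t^2n^{-1/7}\to0.
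\]
Therefore
\[
\PP\bigl(n^{4/7}(2-M_n)>t\bigr)=(1-p)^m+o(1)\to\exp\{-\Lambda_at^{7/2}\},
\]
which is the limit law.

To see that the two expressions for $\Lambda_a$ agree, substitute
\[
\sigma=s-y^2,\qquad \sigma'=s'-(y')^2,\qquad z=\tfrac12\bigl(y+y',\,b(y-y'),\,\tau\bigr).
\]
This is a bijection of $\RR^5$ whose Jacobian determinant has absolute value $b/4$. The conditions defining $I_a$ become $\sigma,\sigma'\ge0$ and $G=(\sigma+\sigma')/2+\|z\|^2\le1$. For fixed $z\in B$, they describe a triangle of area $2(1-\|z\|^2)^2$. Thus
\[
I_a=\frac4b\int_0^1 2(1-r^2)^2\,4\pi r^2\dd r=\frac{256\pi}{105\,b},
\qquad\text{so that}\qquad
\frac{9}{64\pi}I_a=\frac{12}{35\,b}.
\]
This completes the proof. \qed

\section{Remarks and open problems}\label{sec-remarks}

The proofs of Lemmas~\ref{lem-overlap} and~\ref{lem-product} apply unchanged to $X_i=TU_i$ for any linear map $T$ of operator norm at most $1$ on any $\RR^d$, provided that $c(h)$ denotes the volume fraction of a cap of the $d$-dimensional ball. In the following variants, only the two-point tail has to be reconsidered.

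\subsection{The limiting cases $a=0$ and $a=1$}

For $a=0$, the point $TU_1$ has density $\frac{3}{2\pi}\sqrt{1-\|x\|^2}$ on the unit disk. This law is the weak limit of the uniform distribution on $E$ as $a\downarrow0$. Section~\ref{sec-proof} applies to it with $b=1$ and gives the normalization $n^{4/7}$ and the constant $12/35$. Both agree with the formula of Mayer and Molchanov for spherically symmetric laws, as stated in \cite[Theorem~5.1]{jj15}. The jump to the exponent $4/5$ noted in \cite[Section~3.1]{he26} thus comes from replacing this weak limit by the uniform distribution on the disk.

For $a=1$ we have $\|X_1-X_2\|=R$, and \eqref{density} gives $p(\varepsilon)\sim\frac32\varepsilon^3$. Lemma~\ref{lem-product} with $\varepsilon=tn^{-2/3}$ then yields $\PP(n^{2/3}(2-M_n)>t)\to\exp\{-\frac34t^3\}$, the result of \cite{mm07} for the three-dimensional ball.

\subsection{Higher-dimensional ellipsoids}

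The next statement is \cite[Theorem~1.1]{hj26}, where the constant is expressed as a multiple integral.

\begin{theorem}
Let $d=k+q$ with $k\ge2$ and $q\ge1$. Let $X_1,X_2,\ldots$ be independent and uniform on a solid ellipsoid in $\RR^d$ with $k$ semi-axes of length $1$ and further semi-axes $a_1,\ldots,a_q\in(0,1)$. Put $\alpha=(d+q+3)/2$ and $b_j=\sqrt{1-a_j^2}$. Then, for every $t>0$,
\[
\PP\bigl(n^{2/\alpha}(2-M_n)>t\bigr)\to\exp\{-\Lambda t^\alpha\},\qquad
\Lambda=\frac{2^{d-1}\,\Gamma(d/2+1)^2}{\sqrt\pi\,\Gamma(k/2)\,\Gamma(\alpha+1)\,b_1\cdots b_q}.
\]
\end{theorem}

\begin{proof}
Take $T=\operatorname{diag}(1,\ldots,1,a_1,\ldots,a_q)$, and let $\kappa_j=\pi^{j/2}/\Gamma(j/2+1)$ be the volume of the unit ball in $\RR^j$. As $h\downarrow0$ and $r\uparrow2$, the analogues of \eqref{cap} and \eqref{density} satisfy
\begin{align*}
c(h)&=\frac{\kappa_{d-1}}{\kappa_d}\int_{1-h}^1(1-x^2)^{(d-1)/2}\dd x\sim\frac{\kappa_{d-1}}{(d+1)\kappa_d}(2h)^{(d+1)/2},\\
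f(r)&=2d\,r^{d-1}c(1-r/2)\sim\frac{2^dd\,\kappa_{d-1}}{(d+1)\kappa_d}(2-r)^{(d+1)/2}.
\end{align*}
The vector $V$ of the last $q$ coordinates of $(U_1-U_2)/R$ is independent of $R$. As a marginal of the uniform distribution on the sphere, it has density $\frac{k\kappa_k}{d\kappa_d}(1-\|v\|^2)^{(k-2)/2}$ for $\|v\|<1$.

Put $\rho=2-\varepsilon$. Given $R=r\in(\rho,2]$, we have $W_{12}\le\varepsilon$ exactly when $V$ lies in the ellipsoid $\sum_jb_j^2v_j^2\le1-\rho^2/r^2$. Since $1-\rho^2/r^2=(1+O(\varepsilon))(r-\rho)$, this has probability
\[
(1+O(\varepsilon))\,\frac{k\kappa_k}{d\kappa_d}\cdot\frac{\kappa_q\,(r-\rho)^{q/2}}{b_1\cdots b_q},
\]
uniformly in $r$. Integration against $f$ over $(\rho,2]$ leads to a beta integral and gives
\[
p(\varepsilon)\sim\frac{2^dk\,\kappa_k\kappa_q\kappa_{d-1}}{(d+1)\kappa_d^2\,b_1\cdots b_q}\cdot
\frac{\Gamma\bigl(\frac{d+3}2\bigr)\Gamma\bigl(\frac q2+1\bigr)}{\Gamma(\alpha+1)}\,\varepsilon^\alpha
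=2\Lambda\varepsilon^\alpha.
\]
For $\varepsilon=tn^{-2/\alpha}$ we obtain $\binom n2p(\varepsilon)\to\Lambda t^\alpha$. Moreover, $n\,c(2\varepsilon)=O(n^{1-(d+1)/\alpha})\to0$, because $d+1-\alpha=(k-1)/2>0$. Lemma~\ref{lem-product} finishes the proof.
\end{proof}

Henze and Jammalamadaka \cite[Section~3]{hj26} ask for corresponding limit laws for nonuniform densities and for more general convex bodies. Our computation of the two-point tail depends on the spherical symmetry of $U_1-U_2$, and we do not address these questions here.

\end{document}
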